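\documentclass[prl,twocolumn,amssymb,amsmath]{revtex4}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\imp}{\leadsto}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}{\smallskip\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Critical exponents for the percolation of unsatisfiability in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random 2SAT formulas on a lattice, with each local clause drawn
independently, have a transition at which contradictory strongly
connected components percolate. The order parameter, mean size and size
distribution exponents of this transition are proved to be those of
ordinary percolation, both for nearest-neighbor clauses in sufficiently
high dimension and for clauses of large finite range when $d>6$. In
these cases, without 1-clauses, the transition lies below the mean-field
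satisfiability threshold by order $z^{-1/2}$, where $z$ is the
coordination number. For every $d\ge2$ the transition is sharp and its
onset is at least linear. On the square lattice no infinite component
exists at the threshold.
\end{abstract}
\maketitle

Random Boolean formulas are a common testing ground for statistical
physics and computer science. In the mean-field 2SAT problem,
contradictions first appear at a sharp threshold, and the critical
behavior there is understood in detail \cite{BBCKW,Dovgal}. On a
lattice, short loops create contradictions at any positive clause
density. Schwarz and Middleton \cite{SM} found that a transition
survives in another form: the contradictory strongly connected
components (CSCs) of the implication digraph percolate. From simulations
in two dimensions, they proposed that this transition has the exponents
of ordinary percolation.

Later work gives reason to doubt this proposal. Simulations place the
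strongly connected clusters of randomly directed lattices in a separate
universality class \cite{Noronha,NGZ}. In high dimensions, Liu, Rolla
and Shi proved that the mean size of such clusters stays finite at
criticality \cite{LRS}. Mean-field 2SAT points the same way. There the
density of literals that imply their own negation grows linearly past
the threshold \cite{BBCKW}. A contradiction needs both literals of a
variable, which suggests $\beta=2$, in place of the percolation value
$\beta=1$.

We prove that in high dimensions the proposal of Ref.~\cite{SM} is
nevertheless correct for three exponents (Theorem 3). For independent
clauses, either nearest-neighbor with $d$ large or of large finite range
with $d>6$, we obtain $\beta=1$, $\tau=5/2$, and a mean size that
diverges with exponent $1$. We also locate the threshold. The reason for
the difference from other strongly connected clusters holds in every
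$d\ge2$: contraposition and short loops together put a positive fraction
of what a contradictory variable implies into its CSC (Theorem 1).

For ordinary percolation these exponents follow from the triangle
condition \cite{AN,BA}, which Hara and Slade verified by the lace
expansion \cite{HS}. That theorem does not apply here, because an
implication path can reach a contradiction and return along the same
clauses. We treat these returns with a normal form for paths, and we
derive the triangle condition from two differential inequalities by a
short Fourier argument. The idea of replacing the lace expansion by a
matching pair of inequalities is due to Duminil-Copin and Panis
\cite{DP}.

Place a Boolean variable at each site of $\mathbb Z^d$, $d\ge2$. Two
sites are neighbors if their difference lies in a fixed symmetric set of
$z$ nonzero vectors that includes the unit vectors. Let $D$ be the
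uniform distribution on this set. The square and triangular lattices are
examples. Each of the four 2-clauses on a neighboring pair appears a
Poisson number of times, with mean $\alpha/2z$, and so is present with
probability $p=1-e^{-\alpha/2z}$. Each 1-clause has a Poisson
multiplicity of mean $\gamma/2$, with $0\le\gamma\le1$ fixed. All
multiplicities are independent. Then $\alpha$ and $\gamma$ are the
numbers of 2-clauses and 1-clauses per variable. This is the version of
the ensemble of Ref.~\cite{SM} in which clauses may overlap.

A clause $(\bar a\vee b)$ gives the arcs $a\to b$ and $\bar b\to\bar a$,
and a 1-clause $(\bar a)$ gives $a\to\bar a$. Write $a\imp b$ if a
directed path, possibly empty, leads from $a$ to $b$. By contraposition
this is equivalent to $\bar b\imp\bar a$. Let $O(a)=\{b:a\imp b\}$. A
literal is {\em refuted} if $a\imp\bar a$, and a variable is {\em
contradictory} if both of its literals are refuted. A CSC is a strongly
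connected component containing both literals of some variable. Let $s$
be the number of variables in the CSC of the origin, with $s=0$ if there
is none. For a literal $a$ at the origin, put
\[
\chi=\EE|O(a)|,\quad \theta=\PP(|O(a)|=\infty),\quad m=\PP(a\imp\bar a).
\]
We use the Harris inequality for increasing events and the BK inequality
for events witnessed by disjoint sets of clauses \cite{ineq}. The
letters $c,C$ denote positive constants, and $\asymp$ means that a ratio
lies between two of them.

\stmt{Theorem 1} {\em The following hold for every $d\ge2$ and every
neighbor set, with the constants in (a) and (b) uniform for $\alpha$ in
compact subsets of $(0,\infty)$.

(a) The CSCs are the connected components of the graph formed by the
contradictory variables and the 2-clauses between them. Except with
probability $Ce^{-cn}$, the clauses within distance $n$ of a variable
decide whether it is contradictory.

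(b) We have $\EE s\asymp\chi$, $\PP(s=\infty)\asymp\theta$, and
\begin{multline}
c\,\PP(|O(a)|\ge Cn)-Ce^{-cn}\\
\le\PP(s\ge n)\le\PP(|O(a)|\ge n).\label{compare}
\end{multline}

(c) There is $\alpha_S\in[1/2,\infty)$ such that the radius of $O(a)$
has an exponential tail for $\alpha<\alpha_S$, while $\theta\ge
c(\alpha-\alpha_S)$ for $\alpha_S<\alpha\le\alpha_S+1$.}

\pf A CSC is closed under negation, so all its variables are
contradictory. A clause between two contradictory variables supplies
arcs in both directions. This proves the first claim of (a).

Explore $O(a)$ breadth first, at each step revealing the arcs out of one
literal $l$. Call the step {\em fresh} if the variable of $l$ has a
neighbor $y$ with neither literal yet found. The clauses $(\bar l\vee
y)$ and $(\bar l\vee\bar y)$ are then unrevealed. With conditional
probability $p^2$ both are present, and $l$ is refuted. Finding $n$
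literals takes at least $(n/2-1)/z$ fresh steps. Hence, except with
probability $Ce^{-cn}$, an exploration that finds $n$ literals has
refuted at least $cn$ of them. If $l\in O(a)$ is refuted, then
\[
a\imp l\imp\bar l\imp\bar a .
\]
So the exploration soon either ends or refutes $a$, which completes (a).

If $\bar a$ is also refuted, the last display closes into a cycle, and
every refuted $l\in O(a)$ lies in the CSC of the origin. Since $\bar a$
is refuted with probability at least $p^2$, the Harris inequality gives
the lower bound in (\ref{compare}). The upper bound is immediate. The
rest of (b) follows by letting $n\to\infty$, and by summing over $n$ and
using $\EE s\ge p^4$.

For (c) we follow Ref.~\cite{DRT}. Let $r$ be the range of $D$, let
$S_j=\{x:jr\le\|x\|_\infty<(j+1)r\}$, and let $A_n$ be the event that
$O(a)$ meets $S_n$, with probability $\theta_n$. For $1\le j\le n$,
explore everything implied inside $S_0\cup\dots\cup S_n$ by the literals
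of $S_j$. This decides $A_n$: if a witnessing path meets $S_j$ at $l$,
its second part starts from $l$, and the contrapositive of its first
part starts from $\bar l$. A clause is revealed only if one of its
literals implies a literal of $S_j$. For uniformly random $j$ this has
probability at most $Cn^{-1}\sum_{i<n}\theta_i$.

Let $I(e)$ be the probability that $A_n$ fails but holds once the clause
$e$ is added. The OSSS inequality \cite{OSSS} bounds
$\theta_n(1-\theta_n)$ by $2\sum_eI(e)\,\PP(e\text{ is revealed})$. A
1-clause $(\bar l)$ can be imitated by $e_1=(\bar l\vee y)$ and
$e_2=(\bar l\vee\bar y)$, so its $I$ is at most $I(e_1)+I(e_2)/p$. The
sum of $I$ over 2-clauses is $2z\,d\theta_n/d\alpha$, and
$1-\theta_n\ge e^{-\alpha-\gamma}$. Therefore
\[
\frac{d\theta_n}{d\alpha}\ge\frac{cn\,\theta_n}{\sum_{i<n}\theta_i}
\]
on compact subsets of $(0,\infty)$. By Lemma 3.1 of Ref.~\cite{DRT},
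bounded increasing functions that converge and obey this inequality
decay exponentially in $n$ below some point $\alpha_S$, and their limit
is at least $c(\alpha-\alpha_S)$ above it. The graph of all clauses is
subcritical for $\alpha<1/2$, and the edges carrying all four clauses
percolate for large $\alpha$. So $1/2\le\alpha_S<\infty$. \done

Thus $\beta\le1$ in every dimension in which the exponent exists. Part
(a) shows that CSC percolation is undirected percolation with
short-range dependence. In the plane this gives scale-invariant crossing
bounds.

\stmt{Theorem 2} {\em On the square lattice at $\alpha=\alpha_S$ there
is almost surely no infinite CSC. For each aspect ratio, the probability
that the graph of Theorem 1(a) crosses a large rectangle is bounded away
from $0$ and $1$.}

\pf Let $q_n$ be the probability that this graph crosses the square
annulus with radii $n$ and $2n$, and let $q_n^*$ be the same for its
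planar dual. By Theorem 1(a), both are continuous in $\alpha$. A
crossing at scale $10n$ contains crossings of two well separated annuli
of scale $n$, taken from a bounded list. So Theorem 1(a) also gives
$q_{10n}\le Cq_n^2+Ce^{-cn}$ near $\alpha_S$, and likewise for $q^*$.

If $q_n$ were small enough at $\alpha_S$ for one large $n$, iteration
would give $q_{10^jn}\to0$ slightly above $\alpha_S$, where infinite
CSCs exist. If $q_n^*$ were small, then slightly below $\alpha_S$ CSCs
would encircle large annuli with probability tending to one, against
Theorem 1(c). So both are bounded below. The same then holds for
crossings of an $n\times4n$ rectangle in the short direction.

Both graphs are positively associated and have the lattice symmetries.
For any such bond model, a lower bound on short crossings implies a
lower bound on long crossings, uniformly in the scale \cite{KST}. By the
Harris inequality, we obtain all aspect ratios and also dual circuits in
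the annuli. The circuits keep $q_n$ away from $1$, which excludes an
infinite CSC. \done

We now turn to the exponents. Call the model {\em high-dimensional} in
either of two cases:

(i) the clauses join nearest neighbors and $d\ge d_0$;

(ii) $d\ge7$, and the clauses join sites with
$0<\|x-y\|_\infty\le R$, where $R\ge R_0(d)$.

\noindent Here $d_0$ and $R_0(d)$ are sufficiently large constants that
do not depend on $\gamma$. A constant is {\em uniform} if it is absolute
in case (i), or depends only on $d$ in case (ii). Put $h=\gamma+1/z$.

\stmt{Theorem 3} {\em In a high-dimensional model,
\begin{align}
\EE s&\asymp(\alpha_S-\alpha)^{-1},&&\tfrac14\le\alpha<\alpha_S,\label{e1}\\
\PP(s\ge n)&\asymp n^{-1/2},&&\alpha=\alpha_S,\label{e2}\\
\PP(s=\infty)&\asymp\alpha-\alpha_S,&&0\le\alpha-\alpha_S\le\tfrac14 .\label{e3}
\end{align}
Moreover, with uniform constants,
\begin{equation}
\alpha_S\,[1+m(\alpha_S)]=1+O(1/z),\qquad 1-\alpha_S\asymp\sqrt h.\label{e4}
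\end{equation}}

Equation (\ref{e2}) is the cumulative form of $n(s)\sim s^{-\tau}$ with
$\tau=5/2$. In the five lemmas that follow, all constants are uniform.
The first lemma is purely analytic, and $\delta_0$ denotes the unit mass
at the origin.

\stmt{Lemma 1} {\em In a high-dimensional model there are constants
$\epsilon_0>0$ and $K\ge8$ with the following property. Let $G_t$, $0\le
t\le T$, be even functions on $\mathbb Z^d$, absolutely continuous in
$t$, with finite sums $\chi_t$. Suppose that $G_0=\chi_0\delta_0$ with
$1\le\chi_0\le2$, and that for some $0\le\epsilon\le\epsilon_0$,
\begin{equation}
0\le\dot G_t\le G_t*D*G_t,\qquad \dot\chi_t\ge(1-\epsilon)\chi_t^2 .\label{pair}
\end{equation}
Then $D*G_T*G_T*G_T\le K/z$ everywhere.}

\pf Use $\sigma=\ln(\chi_t/\chi_0)$ as time. The probability
distributions $\mu=G/\chi$ and $\rho=\dot G/\dot\chi$ obey
\begin{equation}
\partial_\sigma\mu=\rho-\mu,\qquad(1-\epsilon)\rho\le\mu*D*\mu .\label{flow}
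\end{equation}
So the real Fourier transform $f_\sigma(k)=\hat\mu(k)$ has $f_0=1$ and
\begin{equation}
|\partial_\sigma f+f-\hat Df^2|\le2\epsilon .\label{ode}
\end{equation}
For small $\epsilon$, the derivative is positive at $f=-1/10$ and
negative at $f=1/10$. Thus $|f_\sigma|\le1/10$ outside the sets
$B_\sigma=\{k:f_\sigma(k)>1/10\}$, and these sets decrease with
$\sigma$. We first show that they shrink quickly.

Fix an integer $n\ge2$ and take $\epsilon_0$ small depending on $n$.
While $1/10\le f\le1-1/(4n^2)$, Eq.~(\ref{ode}) gives $\partial_\sigma
f\le-0.99f(1-f)$. This interval is crossed within the time
$T_n=\ln(36n^2)/0.99$. So $k\in B_{\sigma+T_n}$ implies
$1-f_\sigma(k)<1/(4n^2)$. Since $1-\cos ny\le n^2(1-\cos y)$, it also
implies $f_\sigma(nk)>3/4$. Therefore
\begin{equation}
nB_{\sigma+T_n}\subset B_\sigma\pmod{2\pi}.\label{dilate}
\end{equation}
If $\hat D(k)\le49/50$, then $\partial_\sigma f\le-f/100$ as long as
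$f\ge1/10$. So after a bounded time, $B_\sigma$ lies in
$\Omega=\{\hat D>49/50\}$.

Write $|\cdot|$ for normalized volume on the Fourier torus. In case
(ii), $\Omega$ lies in a cube of side $C/R$. Hence $|\Omega|\le C/z$,
and $k\mapsto nk$ is injective on $\Omega$ for large $R$. By
(\ref{dilate}), $|B_{\sigma+T_n}|\le n^{-d}|B_\sigma|$. As $d\ge7$, we
can fix $n$ with $d\ln n\ge3.3\,T_n$.

In case (i) take $n=2$. A point of $\Omega$ has fewer than $d/50$
coordinates with $\cos k_i\le0$. Two points of $\Omega$ with the same
double therefore differ in fewer than $d/25$ coordinates. So doubling is
at most $2^{d/2}$-to-one on $\Omega$. This gives $|\Omega|\le2^{-d/2}$
and $|B_{\sigma+T_2}|\le2^{-d/2}|B_\sigma|$.

The measure $\nu=z\hat D^2\,dk/(2\pi)^d$ has total mass one. In both
cases we have shown that
\[
\nu(B_\sigma)\le Ce^{-3.3\sigma}.
\]

Next we bound $N(\sigma)=\|f_\sigma\|_6$, with norms taken in $\nu$. For
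an even function $F\ge0$, the quantity $\|\hat
F\|_6^6=z(D*D*F^{*6})(0)$ is increasing in $F$. By (\ref{flow}),
\[
\|\hat\rho\|_6\le2\|f^2\|_6\le N/5+2\nu(B_\sigma)^{1/6}.
\]
Integrating the first equation of (\ref{flow}) gives
\[
N(\sigma)\le e^{-\sigma}+\int_0^\sigma e^{\sigma'-\sigma}
\Big[\frac{N(\sigma')}5+Ce^{-0.55\sigma'}\Big]d\sigma' .
\]
Gronwall's inequality yields $N(\sigma)\le Ce^{-0.55\sigma}$.

Finally, $G_T=G_0+\int\chi\rho\,d\sigma\le2\delta_0+D*F$, where
$F=4\int e^\sigma\mu*\mu\,d\sigma$. We have
\[
\|\hat F\|_3\le4\int e^\sigma N(\sigma)^2\,d\sigma\le C .
\]
Expand $D*(2\delta_0+D*F)^{*3}$. The first term is $8D\le8/z$. Every
other term has at least two factors $D$ and $j\le3$ factors $F$, and so
is at most $Cz^{-1}\int|\hat F|^j\,d\nu\le C/z$. \done

The random walk function $G_t=\sum_{j\ge0}t^jD^{*j}$, $t<1$, satisfies
(\ref{pair}) with $\epsilon=0$. So Lemma 1 includes the standard
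estimate
\begin{equation}
\sum_{j\ge1}j\,D^{*j}(x)\le K/z.\label{rw}
\end{equation}

To apply the lemma to formulas, we put implication paths in a normal
form. A {\em lollipop} rooted at $l_0$ is a path $l_0\to\dots\to l_n$ on
distinct variables, with $n\ge0$, together with a closing arc
$l_n\to\bar l_j$, $0\le j\le n$. Similar objects are familiar from
mean-field 2SAT \cite{CR}. The root implies both literals of every
variable of the lollipop, by the paths
\begin{gather*}
l_0\to\dots\to l_n\to\bar l_j\to\dots\to\bar l_0,\\
l_0\to\dots\to l_j\to\bar l_n\to\dots\to\bar l_{j+1}.
\end{gather*}
Each of these literals other than $\bar l_0$ is reached without passing
through $\bar l_0$. Conversely, a path from $a$ to $\bar a$ with no
repeated literal begins with a lollipop, which ends at the first
repeated variable.

A {\em chain} from $a$ to $b$ has variables $x_0,\dots,x_n$ and literals
$a_i,b_i$ of $x_i$, with $a_0=a$ and $b_n=b$. Its {\em spine} consists
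of arcs $b_i\to a_{i+1}$. Whenever $b_i=\bar a_i$, the chain also
contains a lollipop rooted at $a_i$. The $i$th {\em block} is the set of
variables of this lollipop, or $\{x_i\}$ if $b_i=a_i$. The blocks must
be pairwise disjoint. Read backward, with the same lollipops, this is a
chain from $\bar b$ to $\bar a$.

\stmt{Lemma 2} {\em (a) There is a chain from $a$ to $b$ if and only if
$a\imp b$.

(b) Suppose a literal of some variable of a chain implies a literal of
the variable $w$. Then for some $i$ the following use disjoint sets of
clauses: the part of the chain from $a$ to $a_i$, the part from $b_i$ to
$b$, and a path from a literal of $x_i$ to a literal of $w$. Neither
part includes the $i$th lollipop.}

\pf (a) A chain clearly gives $a\imp b$. For the converse, take a path
$P$ from $a$ to $b$ with no repeated literal. We build a chain from its
clauses, by induction on its number of variables. If $\bar a\notin P$,
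take the variable of $a$ as the first block and apply induction to the
rest of $P$.

Otherwise $P$ begins with a lollipop. Let $l$ be the last literal of $P$
whose variable belongs to it. If $l=\bar a$, take the lollipop as the
first block and continue with the rest of $P$, which avoids it. If
$l\ne\bar a$, go from $a$ to $l$ inside the lollipop without using $\bar
a$, and then follow $P$. After erasing repeated literals we are in the
first case.

(b) Keep the part of the path to $w$ after its last visit to a variable
of the chain, say in block $i$. If this block is a lollipop, extend the
path backward to $a_i$ inside it. \done

Let $\pi(w)$ be the expected number of lollipops rooted at a fixed
literal of the origin that contain the variable $w$. A lollipop has a
stem of $i$ arcs, followed by a 1-clause or by a cycle of $j\ge2$
clauses. For $\alpha<1$, Eq.~(\ref{rw}) gives
\begin{align}
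\|\pi\|_1&\le\sum_{i\ge0}\alpha^i\Big[(i+1)\gamma+\sum_{j\ge2}(i+j)D^{*j}(0)\Big]\nonumber\\
&\le\frac{Kh}{(1-\alpha)^2}.\label{pi}
\end{align}
Counting each lollipop once gives
\begin{equation}
m\le Kh/(1-\alpha).\label{mup}
\end{equation}

Increasing $\alpha$ creates both spines and lollipops, whereas
(\ref{pair}) describes only the growth of spines. We therefore fix
$\alpha$ and mark each copy of a 2-clause {\em open}, independently,
with probability $t/\alpha$. Let $\mathcal C(a,b)$ be the event that
some chain from $a$ to $b$ has an open spine. Its lollipops may use any
clauses. For $a$ at the origin, define
\[
G_t(x)=\sum_{b\in\{x,\bar x\}}\PP(\mathcal C(a,b)),\qquad\chi_t=\sum_xG_t(x).
\]
Then $G_0=(1+m)\delta_0$. By Lemma 2(a), the function $G=G_\alpha$ is
the expected number of literals of $x$ in $O(a)$, and
$\chi_\alpha=\chi$. Set
\[
\Delta(\alpha)=\sup_x\,(D*G*G*G)(x).
\]

\stmt{Lemma 3} {\em For $\alpha<\min(\alpha_S,1)$, the inequalities
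(\ref{pair}) hold on $0\le t\le\alpha$ with
$\epsilon=4(1+\|\pi\|_1)\Delta$.}

\pf Since $O(a)$ is finite, Russo's formula applies to the marks, given
the formula. Combined with the Poisson insertion formula, it gives
\[
\frac{d}{dt}\PP(\mathcal C(a,b))=\frac1{2z}\sum_e\PP(e\text{ is pivotal}).
\]
Here $e$ runs over 2-clauses. It is pivotal if $\mathcal C(a,b)$ holds
when an open copy of $e$ is added, but fails when a closed copy is
added. In that case $e$ is a spine arc $u\to v$, and $\mathcal C(a,u)$
and $\mathcal C(v,b)$ occur disjointly. The BK inequality gives the
upper bound on $\dot G_t$.

For the lower bound, fix a possible arc $u\to v$ with clause $e$. Let
$S$ be the set of variables occurring in $O(a)\cup O(\bar u)$ before $e$
is added. Consider the event $E$ that $\mathcal C(a,u)$ holds, and that
$\mathcal C(v,b)$ holds by a chain avoiding $S$. We claim that $e$ is
pivotal on $E$. An open copy of $e$ joins the two chains into one.

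Suppose instead that $\mathcal C(a,b)$ holds after a closed copy is
added. Since $b\notin O(a)$, the chain uses $e$, necessarily once, in a
lollipop rooted at some $a_i$. The tail of that arc is implied by $a_i$,
and hence by $a$, without using $e$. The tail cannot be $\bar v$,
because the variable of $v$ is outside $S$. So it is $u$, and
$\bar u\imp\bar a_i=b_i\imp b$ without using $e$. This puts the variable
of $b$ in $S$, a contradiction. The claim follows. The events $E$ for
the two arcs of one clause are disjoint, so $\dot\chi_t$ is at least
$(2z)^{-1}\sum_{u,v,b}\PP(E)$.

By translation and sign symmetry, we may instead fix $u$ at the origin
and sum over $a$, $v$ and $b$. The set $S$ and the event $\mathcal
C(a,u)$ are found by revealing only clauses that touch $S$. The clauses
that avoid $S$ remain independent. Without the requirement of avoiding
$S$, the sum would be $\chi_t^2$.

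To bound the loss, let $y$ be the variable of $v$. Cut a chain from $v$
to $b$ at the block containing a given variable $w$. The BK inequality
gives
\begin{multline*}
\sum_b\PP(\text{a chain witnessing }\mathcal C(v,b)\text{ contains }w)\\
\le\chi_t\,[G*(\delta_0+\pi)](w-y).
\end{multline*}
Next, apply Lemma 2(b) to the chain from $a$ to $u$, with branch point
$x$. Its first part contributes $2\chi_t$ when summed over $a$ and
$a_i$. Its second part contributes at most $G(x)$, and the path to $w$
at most $2G(w-x)$. Hence
\[
\sum_a\PP(\mathcal C(a,u),\,w\in S)\le4\chi_t\,(G*G)(w).
\]
Multiply these two bounds, and sum over $w$ and over $y$ with weight
$D(y)$. The loss is at most
$4\chi_t^2\,[D*G^{*3}*(\delta_0+\pi)](0)\le\epsilon\chi_t^2$. \done

The bound (\ref{pi}) is useful only while $1-\alpha$ is at least of
order $\sqrt h$. The next estimate will show that the transition occurs
within that range.

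\stmt{Lemma 4} {\em In a high-dimensional model, $m\ge c_1\sqrt h$
whenever $1-\sqrt h/4\le\alpha\le1$.}

\pf Let $n=\lfloor\kappa/\sqrt h\rfloor$ for a small constant $\kappa$,
so that $n^2\le\kappa^2z$. A {\em stem} is a path from $a$ on distinct
variables with at most $n$ arcs. A {\em cap} at its last literal $l$ is
either the 1-clause $(\bar l)$, or the pair $(\bar l\vee y)$, $(\bar
l\vee\bar y)$ with $y$ off the stem. Let $X$ count the capped stems that
are present, ignoring multiplicities. If $X>0$, then $a$ is refuted.
Since $[2(z-n)p]^n\ge1/2$,
\[
\EE X\ge c(n+1)h\ge c\kappa\sqrt h .
\]

Condition on the presence of one capped stem. Call its clauses old and
all others new. We show that the conditional mean of $X$ is bounded.
Give each stem the weight $p^j$, where $j$ is its number of new arcs,
and split it into alternating runs of old and new arcs.

From a given literal there are at most $n+3$ old runs, counting the
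empty one, and they end at different literals. By (\ref{rw}), the new
runs from a given literal that end at one of the old variables have
total weight at most $K(n+2)/z$. The product of these two bounds is at
most $1/2$ for small $\kappa$ and large $z$. Summing a geometric series,
the stems ending at a given literal of an old variable have weight at
most $2$. All stems together have weight at most $2(n+3)(n+1)$.

Caps made of new clauses therefore contribute at most $2(n+3)(n+1)h\le
C$. The old cap contributes at most $2$. Caps with one old and one new
clause contribute at most $C(n+2)p\le C$. Thus $\EE X^2\le C\,\EE X$,
and $m\ge(\EE X)^2/\EE X^2\ge c_1\sqrt h$. \done

\stmt{Lemma 5} {\em In a high-dimensional model, $\alpha_S\le1-c_0\sqrt
h$ with $c_0=\min(c_1,1)/4$. For all $\alpha<\alpha_S$, we have
$\Delta\le K/z$, and (\ref{pair}) holds with $\epsilon\le C/z$.}

\pf Put $\alpha_0=1-c_0\sqrt h$, and consider $\alpha\le\alpha_0$ with
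$\alpha<\alpha_S$. Here $\|\pi\|_1\le K/c_0^2$ by (\ref{pi}). The
function $G$ is continuous in $\alpha$ in the $\ell^1$ norm, by
dominated convergence with the finite set $O(a)$ at a slightly larger
density. So $\Delta$ is continuous, and $\Delta(0)\le8/z$.

If $\Delta\le2K/z$, Lemma 3 gives $\epsilon\le C/z\le\epsilon_0$, and
Lemma 1 improves the bound to $\Delta\le K/z$. By continuity,
$\Delta\le K/z$ throughout this range. Integrating (\ref{pair}) over
$0\le t\le\alpha$ gives
\begin{equation}
\frac1{1+m}-\alpha\le\frac1\chi\le\frac1{1+m}-\Big(1-\frac Cz\Big)\alpha .\label{chi}
\end{equation}
If $\alpha_S>\alpha_0$, this applies at $\alpha_0$. There $m\ge4c_0\sqrt
h$ by Lemma 4, and $1/(1+m)\le1-m/2$. The right side of (\ref{chi}) is
then at most $-c_0\sqrt h+C/z$. This is negative for large $z$, because
$h\ge1/z$, and we have a contradiction. \done

\noindent{\em Proof of Theorem 3.} Let $\alpha<\alpha'<\alpha_S$. In the
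marked formula at density $\alpha'$, take $t=\alpha$. The open clauses,
together with the 1-clauses, form a formula of density $\alpha$. So
$\chi(\alpha)\le\chi_t$. Integrating (\ref{pair}) from $t$ to $\alpha'$
gives $1/\chi_t\ge(\alpha'-\alpha)/2$. Hence
\begin{equation}
\chi(\alpha)\le2/(\alpha_S-\alpha).\label{chiup}
\end{equation}

For the reverse bound, take $\alpha'$ slightly above $\alpha_S<1$. Call
a clause new if it is added as the density rises from $\alpha$ to
$\alpha'$. Cut a chain at each new spine arc and at each lollipop
containing a new clause. The remaining pieces are chains at density
$\alpha$. By the BK inequality,
\[
\chi(\alpha')\le\chi(\alpha)\sum_{j\ge0}[W\chi(\alpha)]^j,
\]
where $W=(\alpha'-\alpha)(1+\|\pi\|_1/\alpha')$, with $\pi$ evaluated at
$\alpha'$. The left side is infinite, so $W\chi(\alpha)\ge1$. Letting
$\alpha'\downarrow\alpha_S$ gives $\chi(\alpha)\ge c/(\alpha_S-\alpha)$.
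With Theorem 1(b), this proves (\ref{e1}).

Now let $\alpha\uparrow\alpha_S$ in (\ref{chi}). As $m$ is left
continuous, we obtain $1\le\alpha_S(1+m)\le1+C/z$. In particular
$m\ge1-\alpha_S$, so (\ref{mup}) gives $(1-\alpha_S)^2\le Kh$. Together
with Lemma 5, this proves (\ref{e4}).

For the remaining upper bounds we use the relative entropy method of
Refs.~\cite{DM,Hutch}. Explore $O(a)$ until it is exhausted or $n$
literals are found. Each step reveals the multiplicities of at most $2z$
2-clauses. So the relative entropy of the exploration at density
$\alpha$ with respect to that at $\alpha'>\alpha$ is at most
$\chi(\alpha)(\alpha'-\alpha)^2/\alpha'$. Relative entropy bounds
$[\PP_\alpha(A)^{1/2}-\PP_{\alpha'}(A)^{1/2}]^2$ for any event $A$
decided by the exploration. With Markov's inequality, for
$\alpha'\ge1/2$,
\[
\PP_{\alpha'}(|O(a)|\ge n)\le2\chi(\alpha)\big[n^{-1}+2(\alpha'-\alpha)^2\big].
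\]
Take $\alpha'=\alpha_S$ and $\alpha=\alpha_S-n^{-1/2}/4$. By
(\ref{chiup}),
\begin{equation}
\PP_{\alpha_S}(|O(a)|\ge n)\le Cn^{-1/2}.\label{tail}
\end{equation}
Taking instead $\alpha'=\alpha_S+\eta$, $\alpha=\alpha_S-\eta$ and
$n\to\infty$ gives $\theta(\alpha_S+\eta)\le C\eta$. With Theorem 1(b)
and (c), this proves (\ref{e3}).

Last, Lemma 2(b) and the BK inequality give the tree-graph bound
$\EE|O(a)|^2\le8\chi^3$, as in Ref.~\cite{AN}. Choose $\alpha<\alpha_S$
with $\chi=M\sqrt n$, where $M$ is a large constant. By (\ref{tail}),
the event $|O(a)|<n$ contributes at most $C\sqrt n\le\chi/2$ to $\chi$.
The Cauchy-Schwarz inequality then gives
\[
\PP_{\alpha_S}(|O(a)|\ge n)\ge\PP_\alpha(|O(a)|\ge n)\ge\frac{(\chi/2)^2}{8\chi^3}.
\]
The right side is $cn^{-1/2}$. Together with (\ref{tail}) and
(\ref{compare}), this proves (\ref{e2}). \done

In summary, short loops make contradictions a local property of a
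lattice formula, and contraposition makes the connections between them
undirected. In the high-dimensional models, the CSCs then have the order
parameter, mean size and size distribution exponents of ordinary
percolation. Without 1-clauses, the threshold approaches the mean-field
value $\alpha=1$ from below, at the rate $z^{-1/2}$. The onset remains
linear however large $z$ is taken. We have not determined the
correlation length exponent, or the values of the exponents for $d\le6$,
so the two-dimensional values proposed in Ref.~\cite{SM} remain a
conjecture. Our proofs also use the independence of the clauses, and do
not cover the ensemble in which overlaps are forbidden.

\begin{thebibliography}{99}
\bibitem{BBCKW} B. Bollob\'as, C. Borgs, J. T. Chayes, J. H. Kim, and
D. B. Wilson, Random Struct. Algorithms {\bf 18}, 201 (2001).
\bibitem{Dovgal} S. Dovgal, arXiv:1904.10266.
\bibitem{SM} J. M. Schwarz and A. A. Middleton, {\em Percolation of
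unsatisfiability in finite dimensions}, arXiv:cond-mat/0309240.
\bibitem{Noronha} A. W. T. de Noronha {\em et al.}, arXiv:1808.06644.
\bibitem{NGZ} M. E. J. Newman, P. Grassberger, and R. M. Ziff,
arXiv:2607.24975.
\bibitem{LRS} Y. Liu, L. T. Rolla, and Y. Shi, arXiv:2610.28762.
\bibitem{AN} M. Aizenman and C. M. Newman, J. Stat. Phys. {\bf 36}, 107
(1984). The lower bound in Lemma 3 adapts their differential inequality.
\bibitem{BA} D. J. Barsky and M. Aizenman, Ann. Probab. {\bf 19}, 1520
(1991).
\bibitem{HS} T. Hara and G. Slade, Commun. Math. Phys. {\bf 128}, 333
(1990). The continuity argument in Lemma 5 is of the type used there.
\bibitem{DP} H. Duminil-Copin and R. Panis, {\em An alternative approach
for the mean-field behaviour of spread-out Bernoulli percolation in
dimensions $d>6$} (2024). A general framework based on differential
inequalities is developed by H. Duminil-Copin, A. Markar, R. Panis, and
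G. Slade, {\em A random walk approach to high-dimensional critical
phenomena}, preprint. No result of these papers is used here.
\bibitem{ineq} T. E. Harris, Proc. Cambridge Philos. Soc. {\bf 56}, 13
(1960); J. van den Berg and H. Kesten, J. Appl. Probab. {\bf 22}, 556
(1985); D. Reimer, Combin. Probab. Comput. {\bf 9}, 27 (2000).
\bibitem{DRT} H. Duminil-Copin, A. Raoufi, and V. Tassion, Ann. Math.
{\bf 189}, 75 (2019).
\bibitem{OSSS} R. O'Donnell, M. Saks, O. Schramm, and R. Servedio, in
{\em Proc. 46th IEEE FOCS} (2005), p. 31.
\bibitem{KST} L. K\"ohler-Schindler and V. Tassion, Duke Math. J. {\bf
172}, 809 (2023).
\bibitem{CR} V. Chv\'atal and B. Reed, in {\em Proc. 33rd IEEE FOCS}
(1992), p. 620.
\bibitem{DM} V. Dewan and S. Muirhead, Probab. Theory Relat. Fields {\bf
185}, 41 (2023).
\bibitem{Hutch} T. Hutchcroft, J. Stat. Phys. {\bf 189}, 6 (2022).
\end{thebibliography}
\end{document}
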